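# A sharp loop-gain limit for convex reformulations of a class of nonlinear MPC problems

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **We determine, in terms of two plant parameters, how far the convex reformulation of Klädtke and Schulze Darup for systems $x^+=Ax+g(x)bu$ extends to the standard quadratic penalty on the physical input. We assume convex constraint sets, convex state costs, a positive concave input gain $g$ that varies by a factor of at most $\kappa>1$, and an incremental loop gain of at most $\gamma$. If $3\gamma^2+(\kappa+1/\kappa)\gamma\le1$, the optimal control problem is a single convex program for every horizon. For every rational pair $(\gamma,\kappa)$ violating this inequality, we construct one bilinear plant, of large but fixed order and with fixed constraints and cost, for which computing the optimal cost to a requested number of bits from the initial state and the horizon is NP-hard. If the plant and its constraints may vary too, approximation within some constant factor is NP-hard.**

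## I. Introduction

Model predictive control (MPC) requires the solution of an optimal control problem (OCP) at every sampling instant, and global optimality is usually certified through convexity. In nonlinear MPC (NMPC), convexity or a substitute for it is available only for particular structures [4]–[6]. Klädtke and Schulze Darup [1], extending [2], identified such a structure among input-affine systems (see [3] for several inputs). After exact linearization, their OCP splits into $s^N$ convex subproblems, where $N$ is the horizon and $s$ is the number of cells in a decomposition of the state constraints. However, the stage cost has to be convex in the artificial input of the linearized system. As discussed in [1, Sect. IV-B], one then penalizes the effect $g(x)u$ of the input, and actuation becomes cheap where it is least effective.

In this paper, we ask when the usual penalty $u^2$ can be restored. We study the case $s=1$ with a gain that does not vanish, so that the cost is the only possible source of difficulty. The answer depends on the ratio $\kappa$ between the largest and the smallest input gain and on the gain $\gamma$ of the loop through which earlier inputs change $g$. Define

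$$
\gamma^*(\kappa):=\frac{\sqrt{(\kappa+1/\kappa)^2+12}-(\kappa+1/\kappa)}{6}, \tag{1}
$$

the positive root of $3\gamma^2+(\kappa+1/\kappa)\gamma=1$. For $\gamma\le\gamma^*(\kappa)$, the linearized OCP is convex, although its stage cost need not be. For rational $\kappa>1$ and $\gamma>\gamma^*(\kappa)$, the class contains a fixed NMPC problem whose high-precision evaluation is NP-hard. Unless P = NP, no efficient exact reformulation, in any coordinates, covers a larger range of these parameters.

It is known that weak nonlinearities can preserve convexity [7], and our sufficient condition uses a standard multiplier argument as in [8]. The main contribution is the matching lower bound. Earlier hardness results for finite-horizon control concern switched or piecewise affine dynamics [9], [10], where the set of trajectories is already non-convex. In our instances this set is a polytope, and the cost of [1] would give a convex quadratic program. We borrow the use of concave costs to enforce binary choices from global optimization [11], and the encoding of stacks by real numbers from [12], [13].

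Section II recalls the OCP and its linearization. Section III specifies the system class and proves the convexity condition. Section IV contains the lower bound. Two examples follow in Section V, and Section VI lists what remains open.

## II. Basics on NMPC and the linearized input penalty

### A. The optimal control problem

We consider single-input systems

$$
x(k+1)=Ax(k)+g(x(k))\,b\,u(k) \tag{2}
$$

with $x(k)\in\mathbb R^n$ and the OCP

$$
V_N(x):=\inf\ \varphi(x(N))+\sum_{k=0}^{N-1}\big(x(k)^\top Qx(k)+u(k)^2\big) \tag{3}
$$

subject to (2), $x(0)=x$, $x(N)\in\mathcal T$, and $(x(k),u(k))\in\mathcal X\times\mathcal U$ for $0\le k<N$. Here $\mathcal U=[\underline u,\overline u]$ with $\underline u<0<\overline u$.

By *evaluating* the OCP, we mean the following task. Given $N$ and $B$ in unary and a rational $x$ for which (3) is feasible, compute $V_N(x)$ with an error of at most $2^{-B}$.

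### B. Exact linearization

Suppose that $g$ is positive and concave on a convex set $\mathcal X$. The artificial input $v:=g(x)u$ turns the dynamics and the input constraint into

$$
x(k+1)=Ax(k)+bv(k),\qquad \underline u\,g(x(k))\le v(k)\le\overline u\,g(x(k)).
$$

This is the transformation of [1] for one choice of its free parameters. For convex $\mathcal T$, the feasible sequences $v=(v(0),\dots,v(N-1))$ form a convex set.

The input penalty becomes $v^2/g^2$. If the scalars $v$ and $g$ change at constant rates $a$ and $y$, then $u'=(a-uy)/g$ and $u''=-2u'y/g$. Hence

$$
\frac12\,(u^2)''=\frac{(a-d)(a-3d)}{g^2}\qquad\text{with } d:=uy. \tag{4}
$$

This form is indefinite in $(a,y)$ whenever $u\neq0$. Along trajectories, however, $y$ is generated by earlier values of $a$, and we exploit this dependence next.

## III. System specification and a convexity condition

**Assumption 1.** The pair $(A,b)$ is controllable. The sets $\mathcal X$ and $\mathcal T$ and the function $\varphi$ are convex, $0\in\operatorname{int}\mathcal X$, $Q\succeq0$, and $\mathcal U\subseteq[-1,1]$. The function $g$ is concave on $\mathcal X$ and satisfies $1\le g\le\kappa$ there, where $\kappa>1$. Finally, for some $\gamma>0$ and every $N$, any two feasible trajectories with the same initial state satisfy

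$$
\sum_{k=0}^{N-1}\big(g(x(k))-g(\tilde x(k))\big)^2\le\gamma^2\sum_{k=0}^{N-1}\big(v(k)-\tilde v(k)\big)^2. \tag{5}
$$

These systems satisfy [1, Assumption 1] with $s=1$. The unit bounds on $g$ and $u$ and the unit input weight are normalizations, obtained by rescaling $g$, $u$, $b$, and the cost. For bilinear systems, (5) follows from a frequency response bound.

**Lemma 1.** *Let $g(x)=g_0+w^\top x$. Suppose that $A$ is Schur stable, or that $A$ has no eigenvalue of modulus one and $\mathcal T=\{0\}$. Then (5) holds whenever*

$$
\gamma\ge\max_{|z|=1}\big|w^\top(zI_n-A)^{-1}b\big|.
$$

*Proof.* Extend $v-\tilde v$ by zero to all integer times. In both cases, $x-\tilde x$ extends to a square-summable solution of the linear dynamics. Parseval's identity gives the claim. ∎

Before normalization, the maximum in Lemma 1 has to be multiplied by $\max_{u\in\mathcal U}|u|$.

**Theorem 2.** *Let Assumption 1 hold with $\gamma\le\gamma^*(\kappa)$. Then (3) is a convex program in $v$ for every $x$ and $N$. If, in addition, $g$ is affine, $\varphi$ is quadratic, $\mathcal X$ and $\mathcal T$ are polytopes, and all data are rational, then the OCP can be evaluated in polynomial time, even with the data as part of the input.*

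*Proof.* We first show that

$$
\frac{(a-d)(a-3d)}{g^2}\ge\frac{\gamma^2a^2-d^2}{\kappa\gamma} \tag{6}
$$

for all $a,d\in\mathbb R$ and $g\in[1,\kappa]$. With $\theta:=g^2/\kappa\in[1/\kappa,\kappa]$, this is equivalent to

$$
(1-\gamma\theta)a^2-4ad+(3+\theta/\gamma)d^2\ge0.
$$

The coefficient of $d^2$ is positive, and the determinant of the form is

$$
(1-\gamma\theta)(3+\theta/\gamma)-4=\frac\theta\gamma\Big(1-3\gamma^2-\gamma(\theta+1/\theta)\Big).
$$

It is non-negative since $\theta+1/\theta\le\kappa+1/\kappa$. This proves (6).

The state and terminal costs are convex in $v$, so only the input energy needs attention. Along a feasible segment $v+ta$, $t\in[0,1]$, it equals

$$
E(t)=\sum_k\frac{(v(k)+ta(k))^2}{g_k(t)^2},
$$

where each $g_k$ is concave and, by (5), continuous. Suppose that $E$ exceeds its chord $l$ somewhere. For small $\varepsilon>0$, the function $E(t)-l(t)-\varepsilon t(1-t)$ then has a maximum at some $t_0\in(0,1)$.

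Let $y(k)$ be the right derivative of $g_k$ at $t_0$. Replacing each $g_k(t)$ by its upper bound $g_k(t_0)+y(k)(t-t_0)$ gives a smooth function $\tilde E\le E$ with equality at $t_0$. Thus $\tilde E(t)-l(t)-\varepsilon t(1-t)$ is also maximal at $t_0$, and $\tilde E''(t_0)\le-2\varepsilon$.

On the other hand, (5) gives $\|y\|_2\le\gamma\|a\|_2$. The inputs at $t_0$ satisfy $|u(k)|\le1$, so $d(k):=u(k)y(k)$ satisfies $\|d\|_2\le\gamma\|a\|_2$. Summing (4) over $k$ and using (6) yields $\tilde E''(t_0)\ge0$, a contradiction.

Under the additional hypotheses, the feasible set is a rational polytope of polynomial encoding length. On it, the objective and its gradient are computable in polynomial time and are at most exponentially large. The ellipsoid method in the affine hull of the polytope [14] therefore reaches accuracy $2^{-B}$ in polynomial time. ∎

## IV. Hardness beyond the convexity condition

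The proof above ignores the state cost and uses a single scalar multiplier. Our main result shows that its constant is nevertheless optimal.

**Theorem 3.** *Fix rational numbers $\kappa>1$ and $\gamma>\gamma^*(\kappa)$. Consider the problems (3) with rational data that satisfy Assumption 1 and have a nilpotent $A$, an affine $g$, a polytope $\mathcal X$, $\mathcal U=[-1,1]$, $Q\succ0$, $\mathcal T=\{0\}$, and $\varphi=0$.*

*(a) There is one fixed choice of $(A,b,g,\mathcal X,Q)$ in this class for which evaluating the OCP is NP-hard.*

*(b) There is a constant $C>1$, depending only on $\gamma$ and $\kappa$, such that approximating $V_N(x)$ within the factor $C$ on feasible instances is NP-hard when $(A,b,g,\mathcal X,Q)$ is part of the input.*

The proof has three steps. We construct a pulse whose energy is concave in a parameter, force trajectories to consist of such pulses, and use their parameters to select the steps of a computation.

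### A. A pulse with concave energy

A *signal* is a finitely supported real sequence on $\mathbb Z$. We write $*$ for convolution, $\delta_j$ for the unit impulse at time $j$, and

$$
\|h\|_{H_\infty}:=\max_{|z|=1}\Big|\sum_jh(j)z^{-j}\Big|.
$$

Set $g_0:=(1+\kappa)/2$. Given filter taps $\tau$ supported on $\{1,\dots,m\}$, a signal $v$ produces the gain sequence $g_v:=g_0+\tau*v$. We call $v$ *admissible* if $1\le g_v\le\kappa$ and $|v|\le g_v$ at all times, and we define

$$
E_\nu(v):=\sum_k\frac{v(k)^2}{g_v(k)^2}+\nu\|v\|_2^2.
$$

If admissible signals are concatenated with at least $m$ zeros between them, the result is admissible and their energies add.

At $\gamma=\gamma^*(\kappa)$, inequality (6) is tight only at the two extreme gains. We must therefore move the gain across almost all of $[1,\kappa]$ while spending almost no loop gain on this motion. Pulse compression achieves this. The next lemma is a weak form of classical estimates for random signs [15], [16].

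**Lemma 4.** *For every $\varepsilon>0$, there are signals $h$ and $\chi$, with $h$ supported on positive times, such that*

$$
\|h\|_{H_\infty}\le\varepsilon,\qquad\|\chi\|_\infty\le\varepsilon,\qquad\|h*\chi-\delta_0\|_\infty\le\varepsilon.
$$

*Proof.* Draw independent uniform signs $\xi_1,\dots,\xi_M$. For a fixed lag $k\ge1$, the products $\xi_j\xi_{j+k}$ are again independent uniform signs. Consider the $M-1$ sums $\sum_j\xi_j\xi_{j+k}$ and the real and imaginary parts of $\sum_j\xi_jz^{-j}$ at the $M^2$-th roots of unity. By Hoeffding's inequality, each exceeds $M^{2/3}/2$ in absolute value with probability at most $2\exp(-M^{1/3}/8)$. For large $M$, some choice of signs avoids all these events.

The derivative of $\sum_j\xi_jz^{-j}$ along the unit circle is bounded by $M^2$. Hence $\|\xi\|_{H_\infty}\le M^{2/3}/\sqrt2+\pi\le M^{2/3}$ for large $M$. Set $h(j):=M^{-5/6}\xi_j$ and $\chi(-j):=M^{-1/6}\xi_j$ for $1\le j\le M$. Then $(h*\chi)(0)=1$, and all three norms in the claim are at most $M^{-1/6}$. ∎

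**Proposition 5.** *For $\gamma$ and $\kappa$ as in Theorem 3, there are rational taps $\tau$ with $\|\tau\|_{H_\infty}\le\gamma$, rational signals $e$ and $a$, and rational constants $\Lambda\ge2$ and $\nu,c\in(0,1]$ with the following property. For all $\alpha\in[1-1/\Lambda,1]$ and $\zeta\in[0,\alpha]$, the signal $\alpha e+\zeta a$ is admissible and*

$$
\frac{\partial^2}{\partial\zeta^2}E_\nu(\alpha e+\zeta a)\le-c. \tag{7}
$$

*Proof.* The function $\gamma^*$ is continuous and at most $1/3$. We can thus choose $1<g_-<g_+<\kappa$, $\gamma_1\in(0,\gamma)$, and $u_0\in(0,1)$ such that $\kappa_1:=g_+/g_-$ and $\sigma:=u_0\gamma_1$ satisfy $\gamma^*(\kappa_1)<\sigma\le1/2$. Consider the quadratic form

$$
\Omega:=\frac{(a_--\sigma a_+)(a_--3\sigma a_+)}{g_-^2}+\frac{(a_+-\sigma a_-)(a_+-3\sigma a_-)}{g_+^2}.
$$

The matrix of $g_-g_+\Omega$ is

$$
\begin{pmatrix}\kappa_1+3\sigma^2/\kappa_1&-2\sigma(\kappa_1+1/\kappa_1)\\-2\sigma(\kappa_1+1/\kappa_1)&1/\kappa_1+3\sigma^2\kappa_1\end{pmatrix}.
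$$

Its determinant is $(1-3\sigma^2)^2-\sigma^2(\kappa_1+1/\kappa_1)^2$, which is negative by the choice of $\sigma$. Fix $a_-$ and $a_+$ with $\Omega<0$.

For $1\le k\le2K$, let $(\bar g(k),a(k))$ alternate between $(g_-,a_-)$ and $(g_+,a_+)$, and set $\bar v(k):=u_0\bar g(k)$. At all other times, set $\bar g:=g_0$ and $a:=\bar v:=0$. With $\bar d(k):=\gamma_1a(k-1)\bar v(k)/\bar g(k)$, we obtain

$$
\sum_k\frac{(a(k)-\bar d(k))(a(k)-3\bar d(k))}{\bar g(k)^2}=K\Omega+O(1), \tag{8}
$$

since only the term $k=1$ departs from the periodic pattern. Fix $K$ so that (8) is negative.

To realize the gain sequence $\bar g$, take $h$ and $\chi$ from Lemma 4 and define

$$
f:=\bar g-g_0-\gamma_1\delta_1*\bar v,\qquad\tau:=\gamma_1\delta_1+h,\qquad e:=\bar v+\chi*f.
$$

The signal $f$ does not depend on $\varepsilon$, and

$$
g_e-\bar g=\gamma_1\delta_1*\chi*f+h*\bar v+(h*\chi-\delta_0)*f.
$$

As $\varepsilon\to0$, we therefore have $e\to\bar v$ and $g_e\to\bar g$ uniformly. Moreover, $\tau*a\to\gamma_1\delta_1*a$ in $\ell_2$, so $(e/g_e)(\tau*a)\to\bar d$ in $\ell_2$. By (4), half the second derivative of $E_0$ at $e$ in direction $a$ converges to (8).

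For small $\varepsilon$, this derivative is negative, $\|\tau\|_{H_\infty}<\gamma$, and $e$ satisfies the admissibility inequalities strictly. These properties survive a close rational approximation of $\tau$, $e$, and $a$. They also hold near $e$ in the plane spanned by $e$ and $a$, and with $E_\nu$ in place of $E_0$ for small $\nu>0$. Scaling $a$ down and taking $\Lambda$ large puts all signals $\alpha e+\zeta a$ in this neighborhood. Compactness then provides $c$. ∎

We fix these objects from now on and regard $e$ and $a$ as vectors indexed by a common interval. The function

$$
\psi_\alpha(\zeta):=E_\nu(\alpha e+\zeta a)+E_\nu(\alpha e+(\alpha-\zeta)a)
$$

has equal values at $0$ and $\alpha$, and its second derivative is at most $-2c$. Consequently,

$$
\psi_\alpha(\zeta)-\psi_\alpha(0)\ge c\,\zeta(\alpha-\zeta), \tag{9}
$$

with equality for $\zeta\in\{0,\alpha\}$.

### B. Choosing the plant and the constraints

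Set $\eta:=\min\{1/4,(\kappa-1)/(2\|\tau\|_1)\}$. Every signal $r$ with $\|r\|_\infty\le\eta$ is admissible and satisfies $E_\nu(r)\le2\|r\|_2^2$.

For $S\ge1$, we consider parameters $p=(\alpha,\zeta,r)$ with an amplitude $\alpha\in[0,1]$, selectors $\zeta\in[0,\alpha]^S$, and registers $r\in[0,\eta]^4$. Let $\mathcal R$ be a rational polytope of pairs $(p,p')$ of such parameters, given by inequalities, on which

$$
1-\alpha'=\Lambda(1-\alpha). \tag{10}
$$

A *chain* is a sequence $p_0,\dots,p_T$ with $p_T=0$ and $(p_t,p_{t+1})\in\mathcal R$ for all $t<T$. Its amplitudes are $\alpha_t=1-\Lambda^{t-T}$. In particular, $\alpha_t\ge1-1/\Lambda\ge1/2$ for $t<T$.

**Proposition 6.** *From $\mathcal R$, one can compute in polynomial time data $(A,b,g,\mathcal X,Q)$ in the class of Theorem 3, of order $n=2L$ with $L=O(S)$, that have the following property. Given $T\ge3$ in unary and a rational pair $(p_0,p_1)\in\mathcal R$ with $\alpha_0=1-\Lambda^{-T}$, one can compute in polynomial time a state $x$ and a number $\vartheta>0$ such that, for $N=TL$, the feasible trajectories correspond one-to-one to the chains $p_0,p_1,\dots,p_T$. The cost of a chain is*

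$$
\vartheta+\sum_{t=2}^{T-1}\Big(E_\nu(r_t)+\sum_{i=1}^S\big(\psi_{\alpha_t}(\zeta_{t,i})-\psi_{\alpha_t}(0)\big)\Big), \tag{11}
$$

*and it is at most $N(1+\kappa^2)$.*

*Proof.* We begin with the encoding. The *payload* of $p$ consists of the $2S$ blocks

$$
\alpha e+\zeta_ia\quad\text{and}\quad\alpha e+(\alpha-\zeta_i)a,\qquad i=1,\dots,S,
$$

each followed by $m$ zeros, and then the block $r$. Let $L_0$ be its length and set $R:=\lceil6\kappa L_0/\eta\rceil\ge m$. The *frame* of $p$ is

$$
F(p):=\big(\eta\alpha\mathbf 1_R,\ 0_R,\ \text{payload of }p,\ 0_R\big).
$$

It has length $L:=3R+L_0$, and we call its first block the *marker*. The map $F$ is linear and injective.

The plant is the delay line with state $x(k)=(v(k-n),\dots,v(k-1))^\top$, where $n:=2L$, and

$$
g(x):=g_0+\sum_{j=1}^m\tau(j)\,x_{n+1-j},\qquad Q:=\frac\nu nI_n.
$$

Its pair $(A,b)$ is controllable, $A$ is nilpotent, and Lemma 1 gives (5).

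For a vector of length $L$, let $\mu$ be the sum of its first $R$ entries divided by $\eta R$. Split $x$ into its older and newer halves and define

$$
\lambda(x):=\frac{\Lambda\,\mu(x^{\rm old})-\mu(x^{\rm new})}{\Lambda-1}.
$$

By (10), $\lambda=1$ on the polytope $\mathcal W:=\{(F(p),F(p'))\mid(p,p')\in\mathcal R\}$. A left inverse of $F$ gives, in polynomial time, a description $\mathcal W=\{x\mid Dx\le\ell\}$. With $D_j$ the rows of $D$, set $\Gamma:=R\max_j(\kappa\|D_j\|_1+|\ell_j|)$ and

$$
\begin{aligned}
\mathcal X_0&:=\{x\mid\|x\|_\infty\le\kappa,\ 1\le g(x)\le\kappa\},\\
\mathcal X&:=\{x\in\mathcal X_0\mid\lambda(x)\le1,\ Dx\le\ell+\Gamma(1-\lambda(x))\mathbf 1\}.
\end{aligned}
$$

Every $x\in\mathcal X_0$ with $\lambda(x)\le1-1/R$ lies in $\mathcal X$. In particular, $0\in\operatorname{int}\mathcal X$. A point of $\mathcal X_0$ with $\lambda(x)=1$ lies in $\mathcal X$ exactly when it lies in $\mathcal W$. We choose the initial state $x:=(F(p_0),F(p_1))$.

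*Every feasible trajectory encodes a chain.* Cut $v(-n),\dots,v(N-1)$ into blocks $F_0,\dots,F_{T+1}$ of length $L$, so that $x(tL)=(F_t,F_{t+1})$. For $t<T$, the constraint $\lambda(x(tL))\le1$ reads

$$
1-\mu(F_{t+1})\le\Lambda\big(1-\mu(F_t)\big).
$$

The initial state gives $1-\mu(F_0)=\Lambda^{-T}$. The terminal constraint gives $F_T=F_{T+1}=0$ and thus $1-\mu(F_T)=1$. All $T$ inequalities must therefore be equalities, so $x(tL)\in\mathcal W$ for every $t<T$. Since $F$ is injective, the blocks $F_0,\dots,F_T$ are the frames of a unique chain.

*Every chain gives a feasible trajectory.* Concatenate its frames and one further zero frame. The resulting signal consists of admissible blocks separated by at least $m$ zeros. Hence $x(k)\in\mathcal X_0$ and $|u(k)|\le1$ throughout. Also, $x(tL)\in\mathcal W$ for $t<T$, and $x(N)=0$.

At a time $k=tL+j$ with $0<j<L$, the functional $\lambda$ reads two intervals of length $R$ that start at offset $j$ in consecutive frames. There are two cases.

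- If $j<R$ or $j>L-R$, the intervals meet no payload and cover the same fraction $\beta\le1-1/R$ of two consecutive markers. Then $\lambda=\beta$ by (10), or $\lambda=0$ if both markers vanish.
- Otherwise, the intervals meet no marker, and $|\lambda|\le\frac{\Lambda+1}{\Lambda-1}\cdot\frac{\kappa L_0}{\eta R}\le\frac12$.

In both cases, $x(k)\in\mathcal X$.

*The cost.* The entry $x_j$ of the initial state occurs in $j$ of the states $x(0),\dots,x(N-1)$, and every later nonzero entry occurs in $n$ of them. The cost is thus

$$
\frac\nu n\sum_{j=1}^nj\,x_j^2+\sum_{t=2}^{T-1}E_\nu(F(p_t)).
$$

Additivity over the blocks gives (11) with

$$
\vartheta:=\frac\nu n\sum_{j=1}^nj\,x_j^2+\sum_{t=2}^{T-1}\big(E_\nu(\eta\alpha_t\mathbf 1_R)+S\psi_{\alpha_t}(0)\big).
$$

This number is positive, rational, and computable in polynomial time. Finally, each stage costs at most $1+\nu\kappa^2\le1+\kappa^2$. ∎

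### C. Encoding computations

For part (a), $\mathcal R$ must not depend on the instance. We use the stack encoding of [12] in homogeneous form. Below, $H(r,r')$ denotes the product of $H$ with the stacked vector of $r$ and $r'$.

**Lemma 7.** *There are fixed rational matrices $H_1,\dots,H_S$, $S\ge2$, with eight columns and rows of 1-norm at most one, such that $H_1(r,r')\le0$ is equivalent to $r'=r$ and the following holds. From a Boolean formula, one can compute in polynomial time a rational $\rho\in[0,1]^4$, a unary $T\ge3$, and a rational $\Delta>0$ with these properties.*

*(i) If the formula is satisfiable, there are indices $i_t$ with $i_0=i_1=1$ and vectors $\rho_t\in[0,1]^4$ with $\rho_0=\rho$ and $\rho_T=0$ such that $H_{i_t}(\rho_t,\rho_{t+1})\le0$ for all $t<T$.*

*(ii) Otherwise, for all indices $i_t$ and all $\rho_t\in\mathbb R^4$ with $\rho_0=\rho$ and $\rho_T=0$, some entry of some $H_{i_t}(\rho_t,\rho_{t+1})$ is at least $\Delta$.*

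*Proof.* Fix a nondeterministic machine with two binary stacks and control states $1,\dots,J$ that accepts the satisfiable formulas in polynomial time. We use the registers $(o,q,y_1,y_2)$, where $o$ serves as the unit. Control state $j$ is encoded by $q=oj/J$. A stack with bits $\beta_1,\beta_2,\dots$, read from the top, is encoded by $y=o\sum_l(2\beta_l+1)4^{-l}$.

For $o>0$, the stack is empty exactly when $y=0$, and its top bit is $\beta$ exactly when

$$
(2\beta+1)o\le4y\le(2\beta+2)o.
$$

Pushing $\beta$ means $4y'=y+(2\beta+1)o$, and popping it means $y'=4y-(2\beta+1)o$. Together with $o'=o$, each transition of the machine is thus a system of homogeneous linear inequalities that tests $r$ and determines $r'$. We add the idle instruction $r'=r$ and a final instruction that tests for the accepting state and sets $r'=0$. Scaling the rows gives the matrices $H_i$.

Let $\rho$ encode the initial configuration with $o=1$, and let $T$ exceed the time bound by three. An exact run follows the machine until it uses the final instruction, and it cannot reach zero in any other way. This proves (i).

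For an unsatisfiable formula and fixed indices, minimize a common upper bound $\omega\ge0$ on all entries in (ii). This linear program attains its optimum, which is positive because no exact run exists. The optimal value of a rational linear program has encoding length polynomial in that of the program [17, Ch. 10]. This gives a lower bound $\Delta=2^{-\mathrm{poly}}$ that is valid for all choices of indices. ∎

One difficulty remains. The registers consume energy, and the amount depends on the unknown accepting computation. We resolve this by scaling them down. Their energy is quadratic in the scale, whereas the penalty for violating an instruction is linear in it.

*Proof of Theorem 3(a).* Define $\mathcal R$ by the parameter bounds, (10), and

$$
\sum_{i=1}^S\zeta_i=\alpha,\qquad H_i(r,r')\le(\alpha-\zeta_i)\mathbf 1\quad(i=1,\dots,S). \tag{12}
$$

This polytope is fixed, and so are the data from Proposition 6. Given a formula, take $(\rho,T,\Delta)$ from Lemma 7 and set

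$$
\varepsilon:=\min\{\eta,\ c\Delta/(32T)\}.
$$

For $t\in\{0,1\}$, let $p_t$ have amplitude $\alpha_t=1-\Lambda^{t-T}$, selectors $(\alpha_t,0,\dots,0)$, and registers $\varepsilon\rho$.

For registers in $[0,\varepsilon]^4$, all entries of $H_i(r,r')$ are at most $1/4$. Hence $(p_0,p_1)\in\mathcal R$. The OCP is also feasible, since we may continue with $r_2=r_1$, with $r_t=0$ for $t\ge3$, and with $\zeta_{t,i}=\alpha_t/S$ for $t\ge2$.

Suppose the formula is satisfiable. Use the run in Lemma 7(i), set $r_t:=\varepsilon\rho_t$, and put the entire weight $\alpha_t$ on selector $i_t$. This is a chain, and its selector terms in (11) vanish. Therefore

$$
V_N(x)\le\vartheta+8T\varepsilon^2\le\vartheta+c\varepsilon\Delta/4.
$$

Suppose the formula is unsatisfiable. Take any chain and let $i_t$ index a largest selector of $p_t$. Lemma 7(ii), applied to $r_t/\varepsilon$, and (12) give a time $t<T$ with $\alpha_t-\zeta_{t,i_t}\ge\varepsilon\Delta$. Our choice of $p_0$ and $p_1$ implies $t\ge2$. At this time,

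$$
\sum_i\zeta_{t,i}(\alpha_t-\zeta_{t,i})\ge\alpha_t(\alpha_t-\zeta_{t,i_t})\ge\varepsilon\Delta/2.
$$

By (9) and (11), we obtain $V_N(x)\ge\vartheta+c\varepsilon\Delta/2$. Polynomially many bits of $V_N(x)$ distinguish the two cases. ∎

*Proof of Theorem 3(b).* We use the following result [18, Prop. 2.1.2]. Consider formulas with three distinct variables per clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

Given such a formula with $S$ variables, assign the value $\zeta_i$ to the $i$-th variable and $\alpha-\zeta_i$ to its negation. Define $\mathcal R$ by the parameter bounds, (10), $r=0$, and the requirement that the three literal values of each clause sum to at least $\alpha$. Take $T=3$ and $\zeta_{t,i}=\alpha_t/2$ for $t\in\{0,1\}$. The same choice for $t=2$ shows feasibility.

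A satisfying assignment gives a chain with $\zeta_2\in\{0,\alpha_2\}^S$, so $V_N(x)=\vartheta$.

In the other case, take any chain and declare variable $i$ true when $\zeta_{2,i}\ge\alpha_2/2$. At least $5\varepsilon_0S/3$ clauses are violated. Each of them has a literal with value in $[\alpha_2/3,\alpha_2/2]$. Thus at least $\varepsilon_0S/3$ variables satisfy $\zeta_{2,i}(\alpha_2-\zeta_{2,i})\ge2\alpha_2^2/9\ge1/18$, and

$$
V_N(x)\ge\vartheta+c\varepsilon_0S/54.
$$

Since $0<\vartheta\le3L(1+\kappa^2)=O(S)$, the two cases differ by a constant factor. ∎

### D. Consequences for offline computation

In [1, Sect. IV-D], much of the work is moved offline. The plant in Theorem 3(a) is fixed, so any preprocessing of the plant alone is already covered by the theorem. One might also prepare a separate table for each horizon, precision, and bit length of $x$. Tables of polynomial size that allow polynomial-time evaluation would imply NP ⊆ P/poly, regardless of the time spent preparing them.

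**Remark 1.** The gap in part (a) is exponentially small. That part does not exclude methods for a fixed plant whose running time is polynomial in the reciprocal of the error. Part (b) excludes such methods, unless P = NP, when the running time must also be polynomial in the size of the problem data.

## V. Examples

**Example 1.** We take the data of [1, Sect. V],

$$
A=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},\quad b=\begin{pmatrix}0.01\\0.05\end{pmatrix},\quad\mathcal X=[-2,2]^2,\quad\mathcal U=[-2,2],
$$

with the gain $g(x)=4+(x_1-x_2)/3$. It ranges over $[8/3,16/3]$, so $\kappa=2$. Although $A$ is unstable, $g$ depends only on the stable mode

$$
(x_1-x_2)^+=0.9(x_1-x_2)-0.04v.
$$

Lemma 1, applied to this mode, gives $\gamma=2\cdot\frac13\cdot0.4=4/15$. We find

$$
3\gamma^2+(\kappa+1/\kappa)\gamma=22/25<1.
$$

The OCP is therefore convex in $v$ for every horizon, every $Q\succeq0$, every positive input weight, and all convex terminal ingredients.

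This cannot be seen stage by stage. The cost $0.05\|x\|_2^2+1.6u^2$ has the weights of [1] at the origin. At $x=0$ and $u=2$, consider the direction $(1,-1,8/3)$ in $(x,v)$. By (4), half the second derivative of the stage cost is $1/10-8/45<0$.

**Example 2.** Further above the limit, a first-order plant already loses convexity. Consider $x^+=(1+x/2)u$ with $\mathcal X=\mathcal T=[-1,2]$, $\mathcal U=[-1,1]$, $Q=0$, and $\varphi=0$. Here $\kappa=4$ and $\gamma=1/2$. From $x=2$, the constant sequences $v\equiv\theta\in[0,2]$ are feasible and cost

$$
\frac{\theta^2}{4}+(N-1)\frac{4\theta^2}{(2+\theta)^2}.
$$

The second derivative at $\theta=2$ equals $1/2-(N-1)/8$, which is negative for $N\ge6$.

## VI. Summary and outlook

Under Assumption 1, the reformulation of [1] accommodates the physical input penalty whenever $3\gamma^2+(\kappa+1/\kappa)\gamma\le1$. For every rational pair beyond this curve, the class contains a fixed bilinear problem whose high-precision evaluation is NP-hard. The admissible loop gain approaches $1/3$ as $\kappa\to1$ and decays like $1/\kappa$. Hence no positive bound on the loop gain alone suffices if $g$ may come arbitrarily close to zero relative to its maximum.

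The limit is sharp for the class. Individual problems beyond it can still be convex, for instance because of a large state weight. Our hard plants have high order, and the smallest order at which hardness occurs remains open. It would also be interesting to know whether the limit moves when only input constraints are present.

## References

[1] M. Klädtke and M. Schulze Darup. Convex reformulations for a special class of nonlinear MPC problems. *European Control Conference*, 2022. arXiv:2206.08617.

[2] M. Schulze Darup, M. Klädtke, and M. Mönnigmann. Exact solution to a special class of nonlinear MPC problems. *IFAC-PapersOnLine*, 54(6):290–295, 2021.

[3] M. Klädtke and M. Schulze Darup. Convex NMPC reformulations for a special class of nonlinear multi-input systems with application to rank-one bilinear networks. *IFAC World Congress*, 2023.

[4] V. Azhmyakov and J. Raisch. Convex control systems and convex optimal control problems with constraints. *IEEE Trans. Autom. Control*, 53(4), 2008.

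[5] B. Lautenschlager, K. Kruppa, and G. Lichtenberg. Convexity properties of the model predictive control problem for subclasses of multilinear time-invariant systems. *IFAC Conference on NMPC*, 2015.

[6] J. H. Baayen and K. Postek. Global optimality in model predictive control via hidden invariant convexity. arXiv:2007.07062, 2020.

[7] B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 9, 2001.

[8] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Autom. Control*, 42(6), 1997.

[9] V. D. Blondel and J. N. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 35(3), 1999.

[10] H. Bazille, O. Bournez, W. Gomaa, and A. Pouly. On the complexity of bounded time and precision reachability for piecewise affine systems. *Theor. Comput. Sci.*, 735:132–146, 2018.

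[11] S. Sahni. Computationally related problems. *SIAM J. Comput.*, 3(4), 1974.

[12] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50:132–150, 1995.

[13] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theor. Comput. Sci.*, 132:113–128, 1994.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.*, 91, 1954.

[16] J. W. Moon and L. Moser. On the correlation function of random binary sequences. *SIAM J. Appl. Math.*, 16, 1968.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
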